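# CHOOSING THE REPLICATES IN A PARTIALLY LINEAR ERRORS-IN-VARIABLES MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model $E(Y\mid X,T)=X\beta+g(T)$, a scalar covariate $X$ is measured once, with independent additive error, on each of $n$ subjects. After seeing these data we may take $m\le n$ further measurements on subjects of our choice. We find the minimax rate for $\beta$ over all designs and estimators. The laws of $X$ and of the measurement error are unknown, apart from a known tail bound of order $\exp(-|x/L|^\alpha)$. We assume that $g$ is Lipschitz, that $\beta$ and the fourth moment of the model error are bounded, and that $\operatorname{var}(X\mid T)$ is bounded below. For $\alpha\le2$ the rate is $m^{-1}+m^{-1/2}\{\log(en/m)\}^{-(1-1/\alpha)_+}$, whereas neither random selection nor selection of the most extreme measurements improves on $m^{-1/2}$. For $\alpha>2$, order $\log n$ replicates are necessary and sufficient for the rate $n^{-1/2}$. The optimal procedure combines exponentially tilted sampling with a count of the complex zeros of a moment generating function.

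*Key words and phrases.* Errors-in-variables, minimax rate, partial replication, partially linear model, two-phase design.

## 1. Introduction and background

Let $n$ responses follow the partially linear model

$$Y_i=X_i\beta+g(T_i)+\varepsilon_i,\tag{1}$$

where $X_i$ and $T_i$ are scalar, $g$ is unknown and $E(\varepsilon_i\mid X_i,T_i)=0$. The covariate $X_i$ is seen only through measurements

$$W_{ij}=X_i+U_{ij},\qquad j=1,2,\dots,\tag{2}$$

whose errors are i.i.d. with mean zero and independent of everything else. Liang, Härdle and Carroll (1999) extended the correction for attenuation to this model. When the error variance is unknown, their Section 5 uses partial replication: everyone is measured once, and a fixed fraction $\delta$ twice. With $m=\delta n$ replicates the estimated variance has an error of order $m^{-1/2}$, which it passes on to the estimate of $\beta$. (Their sandwich formula contains this contribution. Their displayed covariance (11), which stays bounded as $\delta\to0$, does not.)

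Replicates are often collected after the main study. We ask how well $\beta$ can be estimated from $m$ replicates placed on any subjects we like, when none of the distributions is known.

The closest earlier work is that of Berglund, Garmo, Lindbäck and Zethelius (2007). In simple linear regression under a normal model, they reduced the variance by remeasuring the subjects with extreme first measurements. Browne, MacKay and Steiner (2010) use the same idea in gauge studies. Tao, Zeng and Lin (2020) give optimal two-phase designs when the second phase reveals the covariate itself. For a different target, the distribution of subject means, a recent preprint (arXiv:2612.50815) finds that adaptive replication does not improve the rate. Without replicates, nonnormality of $X$ identifies the slope if $\varepsilon$ is independent of $X$ [Reiersøl (1950); see Bickel and Ritov (1987) for efficient estimation]. That route gives no guarantee near the normal law, and (1) does not assume this independence. We know of no earlier minimax result over designs for the present problem.

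Under the assumptions of Section 3, the answer depends on an index $\alpha$ such that the tails of $X$ and $U$ are at most of order $\exp(-|x/L|^\alpha)$. Put $\ell=\log(en/m)$.

| Tail index | Minimax value of $E\lvert\hat\beta-\beta\rvert$, up to constants |
|---|---|
| $0<\alpha\le1$ | $m^{-1/2}$ |
| $1<\alpha\le2$ | $m^{-1}+m^{-1/2}\ell^{-(1-1/\alpha)}$ |
| $\alpha>2$ | $n^{-1/2}+e^{-\Theta(m)}$ |

In the sub-Gaussian case $\alpha=2$, the gain that is natural under normality is thus available uniformly over unknown laws, until the rate reaches $1/m$. Selecting the extremes does not achieve it.

To see the idea, take $g=0$ and let $F(z)=Ee^{zX}$. Then

$$\frac{E(Ye^{zW_1})}{Ee^{zW_1}}=\beta\,\frac{F'(z)}{F(z)},\qquad \frac{E(W_2e^{zW_1})}{Ee^{zW_1}}=\frac{F'(z)}{F(z)}.\tag{3}$$

Identities of this kind go back to Kotlarski (1967); see also Schennach (2004). They can be used in two ways.

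- If subjects are remeasured with probabilities proportional to $e^{tW_1}$, the mean of the replicates estimates $F'(t)/F(t)$. Its relative error is of order $1/(t\sqrt m)$ provided that $\log F$ grows at least quadratically, as it does for normal $X$.
- If $\log F$ grows more slowly, then $F$ has complex zeros nearby. A contour integral of the first ratio in (3), which needs no replicates, then equals $\beta$ times a positive integer. The replicates have only to identify that integer.

The link between zeros and nonnormality is classical; see Marcinkiewicz (1939) and, for quantitative forms, Michelen and Sahasrabudhe (2019). What we add is its use to design the replication, together with matching lower bounds.

Section 2 defines the procedure. Section 3 states the results for $\beta$, and Section 4 those for $g$. Section 5 lists open questions. The proofs are in the Appendix.

## 2. Definition of the design and the estimators

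We condition on the $T_i$ and label the subjects so that $0\le T_1\le\dots\le T_n\le1$. The *first-phase data* are $(Y_i,W_{i1},T_i)$, $i\le n$. A *design* then takes at most $m$ further measurements, where $2\le m\le n$. Each is taken on a subject chosen from everything seen so far, possibly at random. A subject may be chosen repeatedly, although our designs remeasure nobody more than once.

We remove $g$ by differencing, as in Yatchew (1997). For $j\le J=\lfloor n/2\rfloor$ put

$$y_j=Y_{2j}-Y_{2j-1},\qquad w_j=W_{2j,1}-W_{2j-1,1},\qquad w_j'=W_{2j,2}-W_{2j-1,2}.$$

Observing $w'_j$ costs two measurements. Let $q=\lfloor m/2\rfloor$ and $\hat\gamma=J^{-1}\sum_jy_jw_j$.

The baseline procedure draws $j_1,\dots,j_q$ independently and uniformly from $\{1,\dots,J\}$. It reports the point of $[-L,L]$ nearest to

$$\hat\gamma\Big/\max\Big(2,\ q^{-1}\sum_{l=1}^qw_{j_l}w'_{j_l}\Big),\tag{4}$$

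where $L$ is the constant of Section 3. This is a differenced form of the usual correction for attenuation.

For the main procedure define, for complex $z$,

$$\hat M(z)=\frac1J\sum_j\cosh(zw_j),\qquad \hat N(z)=\frac1J\sum_jy_j\sinh(zw_j),\qquad \hat\Lambda=\hat N/\hat M .$$

Its tuning constant $R\ge1$ is a power of two.

**Step 1 (scale).** Call $s\in\{1,2,4,\dots,R\}$ *flat* if $\hat\Lambda(8s)/\hat\gamma\le s/8$. Let $r$ be the smallest flat scale, and let $r=R$ if there is none.

**Step 2 (selection).** Draw $t$ uniformly from $[4r,8r]$. Draw $(j_l,\sigma_l)$, $l\le q$, independently from $\{1,\dots,J\}\times\{-1,1\}$, with probabilities proportional to $\exp(t\sigma w_j)$. Remeasure the pairs drawn, and put

$$\bar w=q^{-1}\sum_l\sigma_lw'_{j_l},\qquad \tilde\beta=\hat\Lambda(t)/\bar w .$$

**Step 3 (rounding).** If no scale is flat, let $\beta^*=\tilde\beta$. Otherwise let $\rho$ be the smallest maximizer over $[r,2r]$ of $\min_{|z|=\rho}|\hat M(z)|$, and compute the real number

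$$\hat I=\frac1{2\pi i}\oint_{|z|=\rho}\hat\Lambda(z)\,dz .$$

Let $\hat k$ be a positive integer nearest to $\hat I/\tilde\beta$, and put $\beta^*=\hat I/\hat k$.

**Step 4 (truncation).** Let $\hat\beta$ be the point nearest to $\beta^*$ with $|\hat\beta|\le\min(L,|\hat\gamma|)$.

Any undefined quantity is set to zero.

## 3. Main results

For $\alpha>0$ and $L\ge1$, let $\mathcal P(\alpha,L)$ be the class of models (1)–(2) that satisfy the following assumptions, given the $T_i$.

**Assumption 1.** The pairs $(X_i,\varepsilon_i)$ are independent, with $\operatorname{var}X_i\ge1$, $E(\varepsilon_i\mid X_i)=0$ and $E\varepsilon_i^4\le L^4$.

**Assumption 2.** The $U_{ij}$ are i.i.d. with mean zero and are independent of these pairs.

**Assumption 3.** $|\beta|\le L$, and $g$ is Lipschitz with constant $L$.

**Assumption 4.** $E\exp(|X_i/L|^\alpha)\le2$ and $E\exp(|U_{ij}/L|^\alpha)\le2$.

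The law of $(X_i,\varepsilon_i)$ may vary with $T_i$ in any way. In particular, $E(X\mid T)$ need not be smooth. Define

$$\mathcal R_{n,m}=\inf_{\text{design}}\ \inf_{\hat\beta}\ \sup_{\mathcal P(\alpha,L)}E|\hat\beta-\beta| .$$

We assume throughout that $L$ exceeds a constant $L_0(\alpha)$, so that the class contains the examples used for the lower bounds. The positive constants $c$ and $C$ depend only on $(\alpha,L)$ and may change from line to line. The results hold for all $2\le m\le n$ and all $T_1,\dots,T_n$.

**Theorem 3.1.** *Let $0<\alpha\le2$ and*

$$\psi_{n,m}=\frac1m+\frac1{\sqrt m\,\{\log(en/m)\}^{(1-1/\alpha)_+}} .$$

*Then $c\psi_{n,m}\le\mathcal R_{n,m}\le C\psi_{n,m}$. The upper bound is attained by* (4) *if $\alpha\le1$. If $\alpha>1$, it is attained by Steps 1–4 with a suitable $R$ of order $\ell^{1-1/\alpha}$.*

**Theorem 3.2.** *Let $\alpha>2$. Then*

$$c\,(n^{-1/2}+e^{-3m/2})\le\mathcal R_{n,m}\le C\,(n^{-1/2}+e^{-cm}).$$

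*The upper bound is attained by Steps 1–4 with $R$ depending only on $(\alpha,L)$.*

Call a design *preassigned* if its choices are independent of the $Y$'s and $W$'s. Call it *extreme* if it remeasures only subjects whose $W_{i1}$ is among the $m$ largest or the $m$ smallest.

**Theorem 3.3.** *Let $0<\alpha\le2$. Under any preassigned or extreme design, every estimator has maximal risk at least $cm^{-1/2}$ over $\mathcal P(\alpha,L)$. The preassigned procedure* (4) *has risk at most $Cm^{-1/2}$.*

**Remarks.** (i) For $\alpha=2$ the rate is $\{m\min(m,\ell)\}^{-1/2}$. Given a large enough first phase, accuracy $\epsilon$ therefore costs order $\epsilon^{-1}$ chosen replicates, against order $\epsilon^{-2}$ random ones.

(ii) The rate $n^{-1/2}$ requires $m$ of order $n$ when $\alpha\le2$, but only $m$ of order $\log n$ when $\alpha>2$. The latter case covers bounded covariates. Its upper bound uses $\alpha>2$ only for $X$; any index greater than one will do for $U$.

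(iii) The lower bound for the second term of $\psi_{n,m}$ uses normal $X$ and independent normal $\varepsilon$. It remains valid if remeasuring a subject reveals $X_i$ exactly. The lower bound $c/m$ uses model errors that have conditional mean zero but are not independent of $X$.

(iv) Extreme designs fail because rare large measurement errors can fill the tails of $W$. The example has $E(X\mid T)=0$, so ranking the residuals $W-E(X\mid T)$ would not help.

## 4. Results for the nonparametric part

Let $T_i=i/n$ and fix $t_0\in[0,1]$. Let $\hat g(t_0)$ be the average of $Y_i-W_{i1}\hat\beta$ over the $\lceil n^{2/3}\rceil$ design points nearest to $t_0$.

**Theorem 4.1.** *For $T_i=i/n$, the minimax absolute risk for $g(t_0)$ over $\mathcal P(\alpha,L)$ obeys the bounds of Theorems 3.1 and 3.2 with $n^{-1/3}$ added on both sides. The upper bounds are attained by $\hat g(t_0)$.*

Thus the error-free rate $n^{-1/3}$ needs order $n^{2/3}$ replicates if $\alpha\le1$, order $n^{2/3}/\log n$ if $\alpha=2$, and order $\log n$ if $\alpha>2$.

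## 5. Discussion

Our results concern rates. The procedure uses $(\alpha,L)$ to set $R$ and the truncation, and we have not tried to make its constants practical. Adaptation to $\alpha$ and exact constants are open. We also do not know whether the term $1/m$ survives if $\varepsilon$ is assumed independent of $X$.

The restriction to scalar $X$ is essential to our proof. For vector $X$, the residues of the first ratio in (3) involve the normal directions of the zero set of $F$, and so are no longer integer multiples of one number. We leave that case open.

## APPENDIX

Put $\xi_j=X_{2j}-X_{2j-1}$. Then

$$y_j=\beta\xi_j+d_j+\eta_j,\qquad w_j=\xi_j+u_j,\qquad w'_j=\xi_j+u'_j .$$

Here the $d_j$ are constants with $\sum_j|d_j|\le L$, and $E(\eta_j\mid\xi_j)=0$. The $u_j,u_j'$ are i.i.d., symmetric and independent of the $(\xi_j,\eta_j)$. We regard $w_j'$ as defined for every $j$, whether or not it is observed. Put $B=J^{-1}\sum_jE\xi_j^2$, so that $2\le B\le C$.

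In Lemmas A.1–A.5 we assume $\alpha>1$ and write $a=\alpha/(\alpha-1)$. The letter $H$ stands for any quantity of the form $\exp(CR^a)$, so it absorbs constants and powers of $R$. Young's inequality and Assumption 4 give

$$Ee^{x|\xi_j|}+Ee^{x|u_j|}\le\exp(Cx^a),\qquad x\ge1.\tag{5}$$

Define the entire functions

$$F(z)=\frac1J\sum_jE\cosh(z\xi_j),\qquad G(z)=Ee^{zu_1},\qquad N(z)=\beta F'(z)G(z),$$

$$M(z,\lambda)=F(z+\lambda)G(z)G(\lambda),\qquad \hat M(z,\lambda)=\frac1J\sum_j\cosh(zw_j+\lambda w'_j),$$

and write $M(z)=M(z,0)$. The function $F$ is the moment generating function of a symmetric law with variance $B$. Hence $|F(z)|\le F(|z|)$, and on the real line $K=\log F$ is even and convex with $K(0)=0$. Finally, let

$$D=\sup_{|z|\le8R,\ |\lambda|\le1}\big\{|\hat M(z,\lambda)-M(z,\lambda)|+|\hat N(z)-N(z)|\big\}.$$

**Lemma A.1.** $ED\le Hn^{-1/2}$.

*Proof.* By the symmetry of $u_j$ and $u'_j$,

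$$E\hat M(z,\lambda)=M(z,\lambda),\qquad E\hat N(z)=N(z)+J^{-1}\sum_jd_jE\sinh(zw_j).$$

Consider the torus $|z|=16R$, $|\lambda|=2$. There the last sum is at most $H/J$ in modulus. By (5), the bound $Ey_j^4\le C$ and the Cauchy–Schwarz inequality, both averages have standard deviation at most $HJ^{-1/2}$. By Cauchy's formula, $D$ is at most four times the mean over the torus of the expression in braces. Taking expectations proves the lemma. ∎

The next lemma contains the dichotomy described in Section 1.

**Lemma A.2.** *Let $1\le r\le R$.*

(i) *$K'(x)>1/2$ for $x\ge4$.*

(ii) *If $K'(8r)<Br/4$, then for every $\rho\in[r,2r]$ the number $k$ of zeros of $F$ in $|z|<\rho$, counted with multiplicity, satisfies $1\le k\le2Br^2$.*

(iii) *For some $\rho_0\in[r,2r]$ we have $|M(z)|\ge1/H$ on $|z|=\rho_0$.*

*Proof.* Convexity gives $K(x)\le xK'(x)$ for $x>0$. Since $F(4)\ge1+8B\ge17$, part (i) follows.

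For (ii), suppose that $F$ has no zero in $|z|<r$. Then $\log F$ is analytic there and vanishes at $0$, and its real part is at most $K(r)$. Its second Taylor coefficient is $B/2$, so Carathéodory's coefficient inequality gives $B/2\le2K(r)/r^2$. This contradicts $K(r)\le rK'(8r)<Br^2/4$. Hence $k\ge1$. Jensen's formula gives $k\log4\le K(8r)\le8rK'(8r)<2Br^2$.

For (iii) we use the minimum modulus theorem [Levin (1964), Chapter I, Theorem 11]. Let $f$ be analytic in $|z|\le2e\varrho$, with $f(0)=1$ and maximum modulus $A$, and let $0<\eta\le3e/2$. Then

$$\log|f(z)|\ge-\{2+\log(3e/(2\eta))\}\log A$$

in $|z|\le\varrho$, outside discs whose radii sum to at most $4\eta\varrho$. Take $f=M$, $\varrho=2r$ and $\eta=1/32$. The diameters of the discs sum to at most $r/2$, so some circle $|z|=\rho_0$ with $\rho_0\in[r,2r]$ misses them all. On that circle $|M|\ge M(4er)^{-7}\ge1/H$, by (5). ∎

Put $\theta=D/|\beta|$, with $\theta=\infty$ if $\beta=0$, and define the event

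$$\mathcal E=\{\theta\le\exp(-C_*R^a)\}.$$

The constant $C_*=C_*(\alpha,L)$ is fixed last. We take it so large that, on $\mathcal E$, each of the finitely many terms $H\theta$ and $HD\le HL\theta$ below is as small as the argument requires. Let $\mathcal F$ be the $\sigma$-field generated by all the $(y_j,w_j,w'_j)$. Then $\mathcal E$, $r$, $\rho$ and $\hat I$ are $\mathcal F$-measurable.

**Lemma A.3.** *The following hold on $\mathcal E$.*

(i) *$\hat\gamma=\beta B\{1+O(\theta)\}$, and $\hat\Lambda(x)=\beta K'(x)\{1+O(\theta)\}$ for $4\le x\le8R$.*

(ii) *Every scale $s$ with $K'(8s)\le Bs/12$ is flat, and $K'(4r)\ge r/12$.*

(iii) *If $r$ is flat, then $\hat I=\beta k\{1+O(H\theta)\}$ for an $\mathcal F$-measurable integer $k$ with $1\le k\le2Br^2$.*

*Proof.* We have $\hat\gamma=\hat N'(0)$ and $\beta B=N'(0)$, so Cauchy's estimate gives $|\hat\gamma-\beta B|\le D$. For real $x$ we have $\hat M(x)\ge1$ and $N(x)/M(x)=\beta K'(x)$. Therefore

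$$|\hat\Lambda(x)-\beta K'(x)|\le D\{1+|\beta|K'(x)\},\qquad 4\le x\le 8R,$$

and (i) follows from Lemma A.2(i).

By (i), $\hat\Lambda(8s)/\hat\gamma$ is within a factor $3/2$ of $K'(8s)/B$. A flat scale thus has $K'(8s)\le3Bs/16$, and any other scale has $K'(8s)>Bs/12$. If $r>1$, then $r/2$ is not flat, so $K'(4r)>Br/24\ge r/12$. If $r=1$, use Lemma A.2(i). This proves (ii).

If $r$ is flat, Lemma A.2(ii) applies. By Lemma A.2(iii), the definition of $\rho$ and the smallness of $HD$, both $|\hat M|$ and $|M|$ are at least $1/H$ on $|z|=\rho$. Hence $F$ has no zero on that circle, and $|\hat\Lambda-\beta F'/F|\le HD$ there. The argument principle gives $|\hat I-\beta k|\le HD=H|\beta|\theta$. ∎

**Lemma A.4.** *Let $\zeta=\{\bar w-E(\bar w\mid\mathcal F,t)\}/K'(t)$. On $\mathcal E$,*

$$\bar w=K'(t)\{1+\zeta+O(H\theta)\},\qquad E(\zeta^2\mid\mathcal F)\le\frac C{mr^2}.$$

*Moreover, for each $x>0$ there is $c'=c'(x,R,\alpha,L)>0$ such that $P(|\zeta|>x\mid\mathcal F)\le2e^{-c'm}$ on $\mathcal E$.*

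*Proof.* Given $(\mathcal F,t)$, the variables $\sigma_lw'_{j_l}$ are i.i.d. with moment generating function $\hat M(t,\lambda)/\hat M(t,0)$. For complex $|\lambda|\le1$, this differs by at most $HD$ from

$$M(t,\lambda)/M(t,0)=F(t+\lambda)G(\lambda)/F(t),$$

because both denominators are at least one. The last function generates a law with mean $K'(t)$ and variance $K''(t)+G''(0)$. By Cauchy's estimates, the $\sigma_lw'_{j_l}$ have conditional mean $K'(t)+O(HD)$ and conditional variance at most $K''(t)+C$. This gives the first claim.

Now average over $t$. Since $K''/K'^2$ is the derivative of $-1/K'$,

$$E(\zeta^2\mid\mathcal F)\le\frac1{4rq}\int_{4r}^{8r}\frac{K''(x)+C}{K'(x)^2}\,dx\le\frac1{4rqK'(4r)}+\frac C{qK'(4r)^2}\le\frac C{mr^2},$$

by Lemma A.3(ii) and $q\ge m/3$.

Finally, the conditional moment generating function is at most $H$ for $|\lambda|\le1$, and $K'(t)>1/2$. Bernstein's inequality for subexponential variables gives the last claim. ∎

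**Lemma A.5.** *There is $C_0=C_0(\alpha,L)$ such that, for every $R$, Steps 1–4 satisfy*

$$E|\hat\beta-\beta|\le\frac Cm+\frac C{R\sqrt m}+\frac{\exp(C_0R^a)}{\sqrt n}.$$

*Proof.* Off $\mathcal E$, Step 4 and the bound $|\hat\gamma-\beta B|\le D$ give

$$|\hat\beta-\beta|\le|\hat\gamma|+|\beta|\le C(|\beta|+D)\le C\exp(C_*R^a)D.\tag{6}$$

On $\mathcal E$ we have $|\hat\gamma|\ge|\beta|$, so Step 4 does not increase the error. If $|\zeta|>1/4$, we use the trivial bound $|\hat\beta-\beta|\le2L\le8L|\zeta|$. If $|\zeta|\le1/4$, Lemmas A.3(i) and A.4 give

$$\tilde\beta=\beta/\{1+\zeta+O(H\theta)\}.\tag{7}$$

*Case 1: no scale is flat.* Then $r=R$, and (7) with the trivial bound gives $|\hat\beta-\beta|\le C|\zeta|+HD$. By Lemma A.4, $E(|\zeta|\mid\mathcal F)\le C/(R\sqrt m)$.

*Case 2: $r$ is flat.* For $|\zeta|\le1/4$, (7) and Lemma A.3(iii) give

$$|\hat I/\tilde\beta-k(1+\zeta)|\le H\theta\le1/8 .$$

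If $|\zeta|\le1/(4k)$, then $\hat k=k$, and the error is at most $HD$. If $1/(4k)<|\zeta|\le1/4$, then

$$|\hat k-k|\le2|\hat I/\tilde\beta-k|\le3k|\zeta|\le 3k/4 .$$

Hence $|k/\hat k-1|\le12|\zeta|$, and the error is at most $HD+12L|\zeta|$. Together with the trivial bound, this shows that for every value of $\zeta$,

$$|\hat\beta-\beta|\le HD+C|\zeta|\,1\{|\zeta|>1/(4k)\}\le HD+Ck\zeta^2.\tag{8}$$

Since $k\le2Br^2$, Lemma A.4 gives $E(k\zeta^2\mid\mathcal F)\le C/m$.

The lemma follows from (6), the two cases and Lemma A.1. ∎

We turn to lower bounds. Suppose that two models have slopes differing by $\Delta$, and that the laws of their data have Kullback–Leibler divergence at most $\kappa$. The Bretagnolle–Huber inequality [Tsybakov (2009), Lemma 2.6] shows that for any estimator,

$$\text{the larger of the two risks is at least }\Delta e^{-\kappa}/4.\tag{9}$$

In the next two lemmas the subjects are i.i.d. and $g=0$. The competing models give the first-phase data exactly the same law.

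Let $\mathbb B$ be a standard Brownian motion and let $\upsilon$ be an independent variable with mean zero. For $\tau\in[2,3]$, generate each subject as

$$Y=\mathbb B(1),\qquad X=\mathbb B(\tau),\qquad W_1=\mathbb B(4)+\upsilon.\tag{10}$$

Further errors are independent copies of $W_1-X$. This is a model (1)–(2) with $\beta=1/\tau$, and with $\varepsilon$ normal and independent of $X$. Put $Z=\mathbb B(4)-\mathbb B(1)$, and let $S$ be the set of remeasured subjects.

**Lemma A.6.** *Fix a design, and let $\mathcal A$ be an event determined by the first-phase data with $P(\mathcal A)\ge1/2$. Suppose that at $\tau=2$,*

$$E\Big(1_{\mathcal A}\sum_{i\in S}Z_i^2\Big)\le mQ\qquad\text{for some }Q\ge1 .$$

*Then every estimator has risk at least $c(mQ)^{-1/2}$ in one of the models* (10).

*Proof.* Compare $\tau=2$ with $\tau=2+\Delta$, where $\Delta=(mQ)^{-1/2}$. The slopes differ by at least $\Delta/6$. Enlarge the data by revealing $(Z_i,X_i)$ when subject $i$ is first remeasured.

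The law of $(Y,Z,\upsilon)$ does not depend on $\tau$. Given these variables, $X$ is normal with mean $Y+(\tau-1)Z/3$ and variance $(\tau-1)(4-\tau)/3\in[2/3,3/4]$. Revealing $(Z_i,X_i)$ therefore contributes at most $C\Delta^2(1+Z_i^2)$ to the divergence.

Each replicate then reveals a fresh error, distributed as $\mathrm{Normal}(0,4-\tau)+\upsilon$. This contributes at most $C\Delta^2$. By the chain rule, the divergence conditional on $\mathcal A$ is at most $C\Delta^2(m+2mQ)\le C$. Apply (9) conditionally on $\mathcal A$. ∎

**Lemma A.7.** *For every integer $b\ge1$ there are two models such that, under any design, every estimator has risk at least*

$$\frac{\exp\{-3m/(b+1)\}}{4(b+1)}$$

*in one of them. They belong to $\mathcal P(\alpha,L)$ for all $b$ if $\alpha\le2$, and for $b=1$ whatever the value of $\alpha$.*

*Proof.* Let $\kappa_1,\kappa_2,\dots$ be independent fair signs, and put $V_j=(2b)^{-1/2}(\kappa_1+\dots+\kappa_{2j})$. In both models take $Y=V_b$ and $W_1=V_{2b+1}$. Take $X=V_b$ in the first model and $X=V_{b+1}$ in the second. Further errors are independent copies of $W_1-X$.

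By exchangeability, $E(Y\mid X)=\beta X$, with $\beta=1$ and $\beta=b/(b+1)$, respectively. In both models $W_1-X$ is independent of $(X,Y)$, and $\operatorname{var}X\ge1$. All variables are sub-Gaussian uniformly in $b$, and they are bounded when $b=1$. This proves the claims about membership.

Reveal all the first-phase signs of all subjects; their law is the same in both models. In the first model, a replicate minus $V_b$ is a scaled sum of $\nu=2b+2$ fresh signs $\kappa'_i$. In the second it is the same sum with two of the signs fixed at the revealed values $a_1=\kappa_{2b+1}$ and $a_2=\kappa_{2b+2}$. The likelihood ratio of the sum is

$$E\Big\{(1+a_1\kappa'_1)(1+a_2\kappa_2')\ \Big|\ \sum_i\kappa'_i\Big\}=1+\frac{a_1+a_2}\nu\sum_i\kappa'_i+\frac{a_1a_2}{\binom\nu2}\sum_{i<j}\kappa'_i\kappa'_j .$$

Its variance is at most $4/\nu+\binom\nu2^{-1}\le3/(b+1)$, and this bounds the divergence contributed by any one replicate. The chain rule and (9) finish the proof. ∎

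**Proof of Theorem 3.1.** Write $\hat B$ for the denominator in (4). For any $\alpha>0$, bounded fourth moments and $\sum_j|d_j|\le L$ give

$$E|\hat\gamma-\beta B|\le Cn^{-1/2},\qquad E|\hat B-B|\le Cm^{-1/2}.$$

Since $\hat B\ge2$, the risk of (4) is at most $Cm^{-1/2}$. This is the upper bound for $\alpha\le1$.

For $1<\alpha\le2$, let $R$ be the largest power of two with $C_0R^a\le\ell/4$, and let $R=1$ if there is none. Then $R$ is of order $\ell^{1/a}=\ell^{1-1/\alpha}$, and

$$\exp(C_0R^a)\,n^{-1/2}\le Cm^{-1/2}e^{-\ell/4}\le Cm^{-1/2}\ell^{-1/a}.$$

Lemma A.5 gives the upper bound.

Lemma A.7 with $b=m$ gives $\mathcal R_{n,m}\ge c/m$. For the other term, put $\alpha_1=\max(\alpha,1)$, and let $\upsilon$ in (10) have density $f(x)\propto\exp\{-(1+x^2)^{\alpha_1/2}\}$. These models lie in $\mathcal P(\alpha,L)$, and

$$|f''(x)/f(x)|\le C(1+|x|^{2\alpha_1-2}).$$

Let $\varphi$ be the $\mathrm{Normal}(0,3)$ density of $Z$. We have $(z^2-3)\varphi(z)=9\varphi''(z)$ and $\varphi''*f=\varphi*f''$. Hence

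$$E(Z^2\mid Z+\upsilon)=3+9E\{f''(\upsilon)/f(\upsilon)\mid Z+\upsilon\}.$$

Until subject $i$ is first remeasured, the design sees that subject only through $Y_i$ and $W_{i1}-Y_i=Z_i+\upsilon_i$. Also, $Y_i$ is independent of $(Z_i,\upsilon_i)$. The event $\{i\in S\}$ is therefore conditionally independent of $(Z_i,\upsilon_i)$ given $Z_i+\upsilon_i$. With $x_0=(2\ell)^{1/\alpha_1}$, it follows that

$$\begin{aligned}
E\sum_{i\in S}Z_i^2&\le Cm+CE\sum_{i\in S}|\upsilon_i|^{2\alpha_1-2}\\
&\le Cm\,x_0^{2\alpha_1-2}+CnE\{|\upsilon|^{2\alpha_1-2}1(|\upsilon|>x_0)\}\\
&\le Cm\,\ell^{2-2/\alpha_1}+Cne^{-\ell}\ \le\ Cm\,\ell^{2-2/\alpha_1}.
\end{aligned}$$

Lemma A.6, with $\mathcal A$ the sure event, gives $\mathcal R_{n,m}\ge cm^{-1/2}\ell^{-(1-1/\alpha_1)}$. ∎

**Proof of Theorem 3.2.** Now $a<2$. Convexity and (5) give

$$K'(8s)\le K(16s)/(8s)\le Cs^{a-1},\qquad s\ge1 .$$

Fix a power of two $R=R(\alpha,L)$ with $CR^{a-1}\le R/6\le BR/12$. By Lemma A.3(ii), $R$ is flat on $\mathcal E$, so only Case 2 of Lemma A.5 occurs. Both $H$ and $k$ are now bounded by constants. The first inequality in (8) and the trivial bound show that, on $\mathcal E$,

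$$|\hat\beta-\beta|\le CD+2L\,1\{|\zeta|>c\}.$$

The upper bound follows from (6) and Lemmas A.1 and A.4.

Lemma A.7 with $b=1$ gives $\mathcal R_{n,m}\ge e^{-3m/2}/8$. To obtain $\mathcal R_{n,m}\ge cn^{-1/2}$, take $U=0$, $X$ a fair sign and $\varepsilon$ standard normal, and apply (9) to $\beta=0$ and $\beta=n^{-1/2}$. ∎

**Proof of Theorem 3.3.** The bound for (4) was proved above. For a preassigned design take $\upsilon=0$ in (10). Then $E\sum_{i\in S}Z_i^2\le3m$, and Lemma A.6 applies with $Q=3$.

Consider an extreme design. If $m>n/32$, then $\ell$ is bounded and Theorem 3.1 suffices. Otherwise put $x_0=4\sqrt\ell$. Let $\upsilon$ take each of the values $\pm x_0$ with probability $16m/n$, and the value $0$ with the remaining probability. Then $E\exp(\upsilon^2/16)\le1+32e$, so the models (10) lie in $\mathcal P(\alpha,L)$.

Let $\mathcal A$ be the event that at least $m$ of the $W_{i1}$ are at least $x_0$ and at least $m$ are at most $-x_0$. Each of these two counts is binomial with mean at least $8m$. Chebyshev's inequality therefore gives $P(\mathcal A)\ge1/2$. On $\mathcal A$, every $i\in S$ has $|W_{i1}|\ge x_0$, so either $\upsilon_i\ne0$ or $|\mathbb B_i(4)|\ge x_0$. Hence

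$$E\Big(1_{\mathcal A}\sum_{i\in S}Z_i^2\Big)\le3nP(\upsilon\ne0)+n\,(EZ^4)^{1/2}\,P\{|\mathbb B(4)|\ge x_0\}^{1/2}\le96m+Cne^{-\ell}\le Cm .$$

Apply Lemma A.6. ∎

**Proof of Theorem 4.1.** Let $\bar Y$ and $\bar W$ be the local averages of $Y_i$ and $W_{i1}$. The usual bias and variance bounds give

$$E|\bar Y-\beta\bar W-g(t_0)|\le Cn^{-1/3},\qquad E|\bar W-E\bar W|\le Cn^{-1/3}.$$

Since $|E\bar W|\le C$ and $|\hat\beta-\beta|\le2L$,

$$E|\hat g(t_0)-g(t_0)|\le Cn^{-1/3}+CE|\hat\beta-\beta| .$$

The lower bound $cn^{-1/3}$ is the classical one for Lipschitz regression with normal errors [Tsybakov (2009), Section 2.5], applied with $\beta=0$. It also covers the term $n^{-1/2}$. For the other terms, take the models of Lemmas A.6 and A.7, replace $X$ by $X+1$, and let $g$ be the constant $-\beta$. The responses are unchanged and every measurement is shifted by one, so the divergences are unchanged. The two values of $g(t_0)$ now differ by as much as the two slopes. ∎
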